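# CONE PROJECTION TESTS WITH NON-NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The likelihood ratio statistic for a linear space against a convex cone has a mixture-of-betas null distribution when the errors are normal. We determine when this calibration remains correct, in growing dimension, for independent errors with common variance and exponential tails. Let the cone, with the null space removed, span $m$ dimensions and have largest leverage $h$ and expected null degrees of freedom $\delta$. If $\delta h\log(em/\delta)\to0$, and $\delta$ is negligible compared with the residual degrees of freedom of the null model, then the size and the whole power function agree in the limit with normal theory. This holds for every cone and every fixed design. For each skewed error distribution, the condition on $(\delta,m,h)$ is also necessary for validity over all cones. For monotone or convex splines, with covariates that are not nearly collinear with the spline, it suffices that the leverages be $o(1/\log^2n)$. The results follow from a central limit theorem for convex Lipschitz functions in which the dimension enters only through a logarithm.

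*Key words and phrases:* Central limit theorem, constrained estimation, hypothesis testing, leverage, robustness, statistical dimension.

## 1. Introduction

Suppose that a response vector follows the fixed-design model

$$y=\mu+\sigma\varepsilon, \tag{1.1}$$

where $\varepsilon_1,\ldots,\varepsilon_n$ are independent with mean zero and variance one, and $\sigma$ is unknown. Given a linear space $\mathcal V$ and a closed convex cone $\mathcal C\supset\mathcal V$, we wish to test $H_0:\mu\in\mathcal V$ against $H_1:\mu\in\mathcal C$. In the partial linear model $\mu_i=f(t_i)+x_i^\top\beta$, with $f$ a shape-constrained spline, this is the covariate-adjusted test of Meyer (2018) for constant against increasing, or linear against convex, $f$. Its critical value is exact for normal errors. Meyer also recommends more knots than would be sensible without the constraint. Each spline coefficient then rests on few observations, and the usual appeal to the central limit theorem is in doubt. We ask for which cones and designs normality can be dropped.

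The normal theory is given by Raubertas, Lee and Nordheim (1986) and Robertson, Wright and Dykstra (1988), and large-sample theory in fixed dimension by Silvapulle and Sen (2005). Cones of growing dimension were studied under normal errors by Goldstein, Nourdin and Peccati (2017), Wei, Wainwright and Guntuboyina (2019), and Han, Sen and Shen (2022). For other errors, Sen and Meyer (2017) calibrated cone tests by simulation or resampling, and Fang and Seo (2021) worked from a strong approximation of the unconstrained estimator. Without constraints, Huber (1973) showed that least-squares contrasts are asymptotically normal if the largest leverage tends to zero.

General multivariate central limit theorems require much more than Huber's condition. For sums of $n$ isotropic vectors in $\mathbb R^m$ with lengths of order $\sqrt m$, the bound of Bentkus (2003) for convex sets needs $m=o(n^{2/7})$. Zhai (2018) and Fang and Koike (2024) reached $n^{2/5}$, apart from logarithms. The Wasserstein bounds of Zhai (2018), Eldan, Mikulincer and Zhai (2020), and Bonis (2020) cover Lipschitz statistics up to about $m=n^{1/2}$. Zhai's lower bound shows that a coupling of the whole vector cannot in general go further. Particular cones can be treated through entropy calculations, as in Chernozhukov, Chetverikov and Kato (2014).

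We show that the relevant quantity is

$$\Delta=\delta\,h\,\log(em/\delta). \tag{1.2}$$

Here $m$ is the dimension spanned by the cone once $\mathcal V$ is removed, $h$ is the largest leverage of that span, and $\delta$ is the mean of the mixing distribution, which is already computed in carrying out the test. For shape constraints $\delta$ is typically far smaller than $m$. With balanced leverages and without near-collinearity, the monotone and convex spline tests tolerate $o(n/\log^2n)$ knots and covariates. If all cones are allowed, the limit on $m$ is $n^{1/2}$ for skewed errors, and $n^{2/3}$, apart from logarithms, for the class of errors with zero skewness. The errors are assumed throughout to have exponential tails.

Section 2 sets up the test. Section 3 contains the central limit theorem for convex functions, with a corollary for convex sets. In Section 4 we bound the effect of non-normality on size and power. In Section 5 we show that (1.2), including its logarithm, cannot be improved.

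## 2. Cone Projection and the Test Statistic

Let $\Omega=\mathcal C\cap\mathcal V^\perp$, assumed to contain a non-zero vector. Write $\Pi$ for the projection onto $\Omega$, $P_{\mathcal V}$ for the projection onto $\mathcal V$, and $\nu=n-\dim\mathcal V$. The function

$$S(y)=\|\Pi y\|=\max\{\theta^\top y:\theta\in\Omega,\ \|\theta\|\le1\}$$

is convex, subadditive and 1-Lipschitz, and equals the distance from $y$ to the polar cone of $\Omega$. The test statistic is

$$B_{01}=\frac{SSR_0-SSR_1}{SSR_0}=\frac{S(y)^2}{\|(I-P_{\mathcal V})y\|^2},$$

where $SSR_0$ and $SSR_1$ are the residual sums of squares under the two hypotheses. It is scale invariant, so we take $\sigma=1$.

Let $m$ be the dimension of the span of $\Omega$. Under $H_0$ with normal errors, $B_{01}$ is a mixture of Beta$(j/2,(\nu-j)/2)$ variables with probabilities $p_j$, $j=0,\ldots,m$; see McCoy and Tropp (2014) for non-polyhedral cones. With $g$ standard normal in $\mathbb R^n$, define

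$$\delta=\mathrm E\,S(g)^2=\sum_{j=0}^m jp_j .$$

This is the statistical dimension of Amelunxen et al. (2014). For a polyhedral cone it is the expected dimension of the face on which the projection lands. Let $h$ be the largest diagonal element of the projection matrix for the span of $\Omega$. Then $1/2\le\delta\le m$ and $m/n\le h\le1$.

Fix $\alpha\in(0,1/2)$, and let $c_\alpha$ be the $1-\alpha$ quantile of the mixture. The test rejects when $S(y)>T$, where $T=(c_\alpha SSR_0)^{1/2}$. We make one assumption on the errors.

(A1) The $\varepsilon_i$ are independent with mean zero and variance one, and $\mathrm E\{\varepsilon_i^2\exp(|\varepsilon_i|/b)\}\le3$ for a constant $b\ge2$.

Every standardized distribution with a moment generating function near zero satisfies (A1) for some $b$, and the normal does so with $b=2$. The errors can be discrete and need not be identically distributed. The letters $c$ and $C$ denote positive constants that can change between occurrences. They are absolute in Section 3, and elsewhere depend only on $\alpha$ and $b$ unless stated otherwise.

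**Lemma 1.** *For all $\mu\in\mathbb R^n$ and $s,w>0$,*

$$\mathrm P\{s<S(\mu+g)\le s+w\}\le w\,(1+\sqrt\delta/s)^{1/2}.$$

*Proof:* Let $U(x)=\Pi(\mu+x)/\max\{S(\mu+x),s\}$. This is the projection of $(\mu+x)/s$ onto the intersection of $\Omega$ with the unit ball. Its Jacobian is therefore almost everywhere symmetric, with eigenvalues in $[0,1/s]$. Put $D=g^\top U(g)-\operatorname{div}U(g)$. For Lipschitz $U$, the second-order Stein identity (Bellec and Zhang (2021), Theorem 2.1) states that $\mathrm ED^2=\mathrm E\|U\|^2+\mathrm E\operatorname{tr}\{(\nabla U)^2\}$. Hence

$$\mathrm ED^2\le1+\mathrm E(\operatorname{div}U)/s=1+\mathrm E(g^\top U)/s\le1+\sqrt\delta/s .$$

Let $\phi(x)=\min\{(S(\mu+x)-s)_+,w\}$. Where $S(\mu+x)>s$, its gradient is the unit vector $U(x)$. Gaussian integration by parts gives

$$\mathrm P\{s<S(\mu+g)<s+w\}=\mathrm E(U^\top\nabla\phi)=\mathrm E(\phi D)\le w(\mathrm ED^2)^{1/2}.$$

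The right endpoint is included by taking a decreasing limit in $w$. ∎

The next lemma, proved in the Appendix, replaces the random threshold $T$ by a constant.

**Lemma 2.** *We have $c\,\delta/\nu\le c_\alpha\le\delta/(\alpha\nu)$. If $t=\{c_\alpha(\nu+\|(I-P_{\mathcal V})\mu\|^2)\}^{1/2}$, then $t\ge c\sqrt\delta$ and, under* (A1), $\mathrm E(T-t)^2\le C\delta/\nu$.

In particular, if $\delta<\alpha\nu$ then $0<c_\alpha<1$, and the size under normal errors is exactly $\alpha$.

## 3. Rates of Convergence

In this section $X=\xi_1+\cdots+\xi_n$ is a sum of random vectors in $\mathbb R^m$, and $G$ is standard normal in $\mathbb R^m$, independent of everything else. We use $\preceq$ for the positive semidefinite order.

(A2) The $\xi_i$ are independent with mean zero, $\sum_i\mathrm E\,\xi_i\xi_i^\top=I$, and for some $h\in(0,1]$,

$$\mathrm E\{\xi_i\xi_i^\top\exp(\|\xi_i\|/\sqrt h)\}\preceq3\,\mathrm E\,\xi_i\xi_i^\top,\qquad i=1,\ldots,n .$$

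The last condition holds, for example, if $\|\xi_i\|^2\le h$. Put $\Lambda=\log(em/h)$ and $u=h\Lambda$.

**Theorem 1.** *There are absolute constants $c_0,C>0$ for which the following holds. Assume* (A2) *and $u\le c_0$. Let $F:\mathbb R^m\to\mathbb R$ be convex and 1-Lipschitz, and let $\delta\in[1/2,m]$ satisfy $\mathrm EF(2G)-F(0)\le2\sqrt\delta$. Then*

$$|\mathrm EF(X)-\mathrm EF(G)|\le C\sqrt\delta\left[\{h\log(em/\delta)\}^{1/2}+u\log(1/u)\right].$$

*If all third moments of each $\xi_i$ vanish, the first term in brackets can be omitted.*

The proof starts from Gaussian interpolation with leave-one-out expansions, as in Götze (1991). After smoothing, a second directional derivative of $F$ is a non-negative solution of the heat equation, so its own derivatives are bounded by multiples of itself. The Taylor errors then add up to a small multiple of the Laplacian. They can be absorbed by slightly changing the Gaussian variance, in the spirit of the convex comparison of Hajek (1985). Chernozhukov, Chetverikov and Kato (2013) used a related stability property for the derivatives of a smooth maximum.

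Let $F_v(x)=\mathrm EF(x+\sqrt vG)$, with Hessian

$$H_v(x)=v^{-1/2}\,\mathrm E\{\nabla F(x+\sqrt vG)G^\top\}.$$

Convexity, Bessel's inequality (compare Meckes (2009)), and the semigroup property give

$$H_v\succeq0,\qquad\|H_v\|_{\rm HS}\le v^{-1/2},\qquad H_v(x)=\mathrm EH_{v/2}(x+\sqrt{v/2}\,G), \tag{3.1}$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The following is a Euclidean version of an estimate of Hamilton (1993).

**Lemma 3.** *Let $h\le v\le2$, $\xi\in\mathbb R^m$, and $q(x)=\xi^\top\{H_v(x)+(h/m)I\}\xi$. Then $\|\nabla q\|\le\ell q$ and $\|\nabla^2q\|_{\rm op}\le\ell^2q$, where $\ell=C_1(\Lambda/v)^{1/2}$ and $C_1$ is absolute.*

*Proof:* Take $\|\xi\|=1$. By (3.1), $q(x)=\mathrm EY$, where

$$Y=\xi^\top H_{v/2}(x+\sqrt{v/2}\,G)\xi+h/m$$

lies between $h/m$ and $h/m+\sqrt{2/h}$. For a unit vector $s$, let $\zeta=s^\top G$. The first two derivatives of $q$ in direction $s$ are $(2/v)^{1/2}\mathrm E(Y\zeta)$ and $(2/v)\mathrm E\{Y(\zeta^2-1)\}$. Jensen's inequality, for the probability measure with density $Y/\mathrm EY$, gives

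$$\frac{\mathrm E(Y\zeta^2)}{\mathrm EY}\le4\log\frac{\mathrm E(Ye^{\zeta^2/4})}{\mathrm EY}\le4\log\{\sqrt2(1+\sqrt2\,mh^{-3/2})\}\le C\Lambda .$$

This bounds the second derivative, and the Cauchy–Schwarz inequality bounds the first. ∎

To obtain $\log(em/\delta)$ rather than $\Lambda$ in the leading term, we bound the third derivatives jointly.

**Lemma 4.** *Under* (A2), *for all $x$, $v>0$ and $\lambda\ge1$,*

$$\Big|\sum_i\mathrm E\,\nabla^3F_v(x)[\xi_i,\xi_i,\xi_i]\Big|\le C\sqrt{h/v}\,\Big\{\sqrt\lambda\,\operatorname{tr}H_v(x)+\sqrt{m/v}\;e^{-\lambda}\Big\}.$$

*Proof:* Let $H'=H_{v/2}(x+\sqrt{v/2}\,G)$, and let $\zeta_i=\xi_i^\top G/\|\xi_i\|$ when $\xi_i\neq0$. By (3.1), the sum equals

$$(2/v)^{1/2}\sum_i\mathrm E\{(\xi_i^\top H'\xi_i)\|\xi_i\|\zeta_i\}.$$

Use $|\zeta_i|\le2\sqrt\lambda+(|\zeta_i|-2\sqrt\lambda)_+$. By (A2), $\sum_i\mathrm E\|\xi_i\|\xi_i\xi_i^\top\preceq3\sqrt h\,I$. Since $H'\succeq0$, the part with $2\sqrt\lambda$ gives the first term of the bound.

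By the Cauchy–Schwarz inequality, the other part is at most $(2/v)^{1/2}$ times

$$\Big(\sum_i\mathrm E\|H'\xi_i\|^2\Big)^{1/2}\Big(\sum_i\mathrm E\big\{\|\xi_i\|^4(|\zeta_i|-2\sqrt\lambda)_+^2\big\}\Big)^{1/2}.$$

The first sum is $\mathrm E\|H'\|_{\rm HS}^2\le2/v$. The second is at most $Chme^{-2\lambda}$, because $\zeta_i$ is standard normal given $\xi_i$, and (A2) gives $\sum_i\mathrm E\|\xi_i\|^4\le6hm$. ∎

*Proof of Theorem 1:* Write $L=\log(em/\delta)$ and $\Psi(t,v)=\mathrm EF_v(\sqrt tX)$. Let $v_0=C_2u$ for a large absolute constant $C_2$, and take $c_0$ small enough that $v_0\le1/8$. We first compare the two partial derivatives of $\Psi$, for $0<t\le1$ and $v_0\le v\le2$.

Let $x_i=\sqrt t(X-\xi_i)$, let $\tilde\xi_i$ be an independent copy of $\xi_i$, and let $\upsilon$ be an independent uniform variable on $(0,1)$. The heat equation gives

$$2\partial_v\Psi=\mathrm E\operatorname{tr}H_v(\sqrt tX)=\sum_i\mathrm E\,\tilde\xi_i^\top H_v(x_i+\sqrt t\xi_i)\tilde\xi_i\ \ge0 .$$

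Because $\xi_i$ has mean zero and is independent of $x_i$,

$$2\partial_t\Psi=t^{-1/2}\sum_i\mathrm E\,\xi_i^\top\{\nabla F_v(x_i+\sqrt t\xi_i)-\nabla F_v(x_i)\}=\sum_i\mathrm E\,\tilde\xi_i^\top H_v(x_i+\upsilon\sqrt t\tilde\xi_i)\tilde\xi_i .$$

If $q_i$ is the function in Lemma 3 with $\xi=\tilde\xi_i$, then

$$2(\partial_t\Psi-\partial_v\Psi)=\sum_i\mathrm E\{q_i(x_i+\upsilon\sqrt t\tilde\xi_i)-q_i(x_i+\sqrt t\xi_i)\}.$$

By Lemma 3, $q_i(x_i+s)$ lies between $e^{-\ell\|s\|}q_i(x_i)$ and $e^{\ell\|s\|}q_i(x_i)$. Put $\rho_i=\|\xi_i\|+\|\tilde\xi_i\|$. By the Hessian bound in that lemma, each remainder in

$$\begin{aligned}
q_i(x_i+\upsilon\sqrt t\tilde\xi_i)&=q_i(x_i)+\upsilon\sqrt t\,\tilde\xi_i^\top\nabla q_i(x_i)+R_{i1},\\
q_i(x_i+\sqrt t\xi_i)&=q_i(x_i)+\sqrt t\,\xi_i^\top\nabla q_i(x_i)+R_{i2},\\
\tilde\xi_i^\top\nabla q_i(\sqrt tX)&=\tilde\xi_i^\top\nabla q_i(x_i)+R_{i3}
\end{aligned}$$

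is at most $\ell^2\rho_i^2e^{\ell\rho_i}q_i(x_i)$ in absolute value. The linear term in the second line has mean zero.

Increasing functions of $\|\xi_i\|$ are positively correlated, so taking traces in (A2) gives $\mathrm E\exp(\|\xi_i\|/\sqrt h)\le3$. For large $C_2$ we have $\ell\sqrt h\le1/2$, and hence $\rho_i^2e^{\ell\rho_i}\le Ch\exp(\rho_i/\sqrt h)$. The independence of $x_i$, $\xi_i$ and $\tilde\xi_i$, together with (A2), now gives

$$\mathrm E|R_{ij}|\le C\ell^2h\,\mathrm Eq_i(x_i).$$

Also, $\mathrm Eq_i(\sqrt tX)\ge\mathrm Ee^{-\ell\|\xi_i\|}\,\mathrm Eq_i(x_i)\ge\mathrm Eq_i(x_i)/3$, and $\sum_i\mathrm Eq_i(\sqrt tX)=2\partial_v\Psi+h$. Therefore

$$\Big|2(\partial_t\Psi-\partial_v\Psi)-\frac{\sqrt t}2\sum_i\mathrm E\,\nabla^3F_v(\sqrt tX)[\tilde\xi_i,\tilde\xi_i,\tilde\xi_i]\Big|\le C\,\frac uv\,(\partial_v\Psi+h). \tag{3.2}$$

Apply Lemma 4 conditionally on $X$, with $\lambda(v)=L+\log(2/v)$. Since $\sqrt m\,e^{-L}\le\sqrt\delta$, we obtain

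$$|\partial_t\Psi-\partial_v\Psi|\le\omega(v)\,\partial_v\Psi+r, \tag{3.3}$$

where

$$\omega(v)=C\{(h\lambda(v)/v)^{1/2}+u/v\},\qquad r=C(\sqrt{h\delta}+h).$$

If the third moments vanish, the sum in (3.2) is zero, and the first terms of $\omega$ and $r$ are absent. In either case $\omega\le1/2$ on $[v_0,2]$ for large $C_2$, because $\lambda(v)\le C\Lambda$ there. Writing $\eta$ for the bracket in the theorem, in the applicable form, we have

$$v_0+\int_{v_0}^2\omega(v)\,dv\le C\eta,\qquad r\le C\sqrt\delta\,\eta .$$

Next we integrate (3.3). For $v_1\in\{v_0,4v_0\}$, let $v_\pm(t)$ solve $v'=-\{1\pm\omega(v)\}$ on $[0,1]$ with $v(1)=v_1$. The speeds are between $1/2$ and $3/2$, so both solutions stay in $[v_0,2]$, and

$$|v_\pm(0)-1|\le v_1+2\int_{v_0}^2\omega(v)\,dv\le C\eta .$$

By (3.3), the derivative of $\Psi(t,v_+(t))$ is at most $r$, and that of $\Psi(t,v_-(t))$ is at least $-r$. Thus

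$$\Psi(0,v_-(0))-r\le\Psi(1,v_1)\le\Psi(0,v_+(0))+r .$$

The function $s\mapsto\mathrm EF(sG)$ is even and convex, and increases by at most $2\sqrt\delta$ over $[0,2]$. Its slope on $[0,\sqrt2]$ is therefore at most $C\sqrt\delta$. It follows that

$$|\Psi(1,v_1)-\mathrm EF(G)|\le C\sqrt\delta\,\eta,\qquad v_1\in\{v_0,4v_0\}.$$

Finally, $s\mapsto\mathrm EF(X+sG)$ is also even and convex, so

$$2\Psi(1,v_0)-\Psi(1,4v_0)\le\mathrm EF(X)\le\Psi(1,v_0).$$

The last two displays prove the theorem. ∎

Theorem 1 also applies to arbitrary convex acceptance regions. The proof of the following is given in the Appendix.

**Corollary 1.** *Assume* (A2) *and $u\le c_0$. Let $\eta=\{h\log(em)\}^{1/2}+u\log(1/u)$, with the first term omitted if all third moments vanish. Then, for every convex Borel set $A$,*

$$|\mathrm P(X\in A)-\mathrm P(G\in A)|\le C(m\eta^2)^{1/8}.$$

For the normalized sum of $n$ independent, centered, isotropic vectors of length $O(\sqrt m)$, we can take $h$ of order $m/n$. The approximation then holds uniformly over convex sets if $m^2\log(em)=o(n)$, compared with the range $n^{2/5}$ mentioned in the Introduction. With vanishing third moments it holds if $m^3\log^4n=o(n^2)$.

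## 4. Inference for the Nonlinear Term

Return to model (1.1), with $\delta$, $m$ and $h$ as in Section 2. Let $\pi(\mu)$ be the rejection probability of the test, and let $\pi_N(\mu)$ be its value under normal errors.

**Theorem 2.** *Assume* (A1) *and $0<\alpha<1/2$. There is a constant $C$, depending only on $\alpha$ and $b$, such that for every $n$, every linear space $\mathcal V$, and every closed convex cone $\mathcal C\supsetneq\mathcal V$,*

$$\sup_{\mu\in\mathbb R^n}|\pi(\mu)-\pi_N(\mu)|\le C\left\{\Delta^{1/4}+(\delta/\nu)^{1/3}\right\},\qquad\Delta=\delta h\log(em/\delta).$$

*If $\mathrm E\varepsilon_i^3=0$ for all $i$, then $\Delta$ can be replaced by $\delta h^2\log^4(en)$.*

*Proof:* We can assume that $\Delta$ and $\delta/\nu$ are smaller than a suitable constant, as otherwise the bound is trivial. Let $z_i^\top$ be the rows of an $n\times m$ matrix whose columns are an orthonormal basis for the span of $\Omega$. Then $\|z_i\|^2\le h$, so $\xi_i=\varepsilon_iz_i$ satisfies (A2) with $b^2h$ in place of $h$.

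For any $s$, the quantity $(S(\mu+\varepsilon)-s)_+$ is a convex 1-Lipschitz function $F$ of $X=\sum_i\xi_i$. By subadditivity, $\mathrm EF(2G)-F(0)\le2\,\mathrm ES(g)\le2\sqrt\delta$.

Write $L=\log(em/\delta)$. Since $hL\le2\Delta$ and $\delta\le1/h$, we have $u\le Ch\{L+\log(1/h)\}$. Hence $u$ is small, and $u\log(1/u)\le Cu^{3/4}\le C\sqrt{hL}$. Theorem 1 gives

$$\sup_s\left|\mathrm E(S(\mu+\varepsilon)-s)_+-\mathrm E(S(\mu+g)-s)_+\right|\le C\sqrt\Delta. \tag{4.1}$$

In the case of zero skewness, $h\ge m/n$ gives $u\le Ch\log(en)$ and $\log(1/u)\le\log n$. Thus (4.1) holds with the replacement for $\Delta$.

The function $\{(x-s)_+-(x-s-w)_+\}/w$ lies between the indicators of $x>s+w$ and $x>s$. With $t$ as in Lemma 2, Chebyshev's inequality and (4.1) therefore give

$$\mathrm P\{S(\mu+g)>t+2w\}-e_w\ \le\ \pi(\mu)\ \le\ \mathrm P\{S(\mu+g)>t-2w\}+e_w,$$

where $e_w=C\{\sqrt\Delta/w+\delta/(\nu w^2)\}$. The same bounds hold for $\pi_N(\mu)$.

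Take $w=\Delta^{1/4}+(\delta/\nu)^{1/3}$. Because $t\ge c\sqrt\delta$ and $w$ is small, we have $w\le t/4$. By Lemma 1, the two normal probabilities then differ by at most $Cw$. Since $e_w\le Cw$, the result follows. ∎

For the partial linear model, we use the notation of Meyer (2018). The columns of $Z$ are spline basis vectors, such that $Za$ is increasing, or convex, in the $t_i$ whenever $a\ge0$. The matrix $W_0$ holds the constant vector and, for convexity alone, also $(t_1,\ldots,t_n)^\top$. The covariates are the columns of $W$. Then $\mathcal V$ is the column space of $[W_0|W]$, and

$$\Omega=\{(I-P_{\mathcal V})Za:a\ge0\}.$$

Let $P_0$ be the projection matrix for $W_0$. The next assumption allows confounding, but excludes covariates that nearly reproduce a constrained spline.

(A3) There is a fixed $\kappa>0$ such that $\|(I-P_{\mathcal V})Za\|\ge\kappa\|(I-P_0)Za\|$ for all $a\ge0$.

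**Corollary 2.** *Assume* (A1) *with fixed $b$, and* (A3). *Let $h_*$ be the largest leverage of $[Z|W_0|W]$. If $h_*\log^2n\to0$, then the size of the test tends to $\alpha$, and $\sup_\mu|\pi(\mu)-\pi_N(\mu)|\to0$.*

*Proof:* Let $\Omega_0=\{(I-P_0)Za:a\ge0\}$, with coordinates ordered by $t_i$. Each vector in $\Omega_0$ is non-increasing up to some index and non-decreasing afterwards. So $\Omega_0$ lies in a union of at most $n+1$ products of two monotone cones. A monotone cone in $\mathbb R^j$ has statistical dimension $1+1/2+\cdots+1/j$ (Amelunxen et al. (2014)). Gaussian concentration and a union bound give

$$\mathrm E\max\{g^\top\theta:\theta\in\Omega_0,\ \|\theta\|\le1\}\le C\sqrt{\log(en)} .$$

By Jensen's inequality, the expectation does not increase if $g$ is replaced by $(I-P_{\mathcal V})g$. By (A3), each unit vector of $\Omega$ is $(I-P_{\mathcal V})\theta$ for some $\theta\in\Omega_0$ with $\|\theta\|\le1/\kappa$. As $\operatorname{var}S(g)\le1$, we conclude that $\delta\le1+C\kappa^{-2}\log(en)$. Also $h\le h_*$ and $\nu\ge n(1-h_*)$, so the bound in Theorem 2 tends to zero. ∎

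When the leverages are of comparable size, the numbers of knots and covariates can together be $o(n/\log^2n)$. No smoothness or strictness of the regression function is involved.

Theorem 2 applies in the same way to other orderings. For the test of no effect against monotonicity in both factors of a balanced two-way layout, $\delta$ is bounded by a power of $\log(em)$ (Chatterjee, Guntuboyina and Sen (2018)). It therefore suffices that the number of replicates per cell grow as a large enough power of $\log m$.

## 5. Necessity of the Leverage Condition

Fix $\alpha\in(0,1/2)$, and let the errors be identically distributed with a fixed law satisfying (A1). For an integer $k$, and for $1\le d\le k$ and $0<\bar h\le1$, define

$$R(d,k,\bar h)=\sup|\pi(0)-\alpha| .$$

The supremum is over all $n$ and all non-zero closed convex cones in $\mathbb R^n$, with $\mathcal V=\{0\}$, for which $\delta\le d$, $m\le k$ and $h\le\bar h$.

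**Theorem 3.** *Consider any sequence $(d,k,\bar h)$ with $k\to\infty$.*

(i) *If $\mathrm E\varepsilon_1^3\ne0$, then $R(d,k,\bar h)\to0$ if and only if $d\bar h\log(ek/d)\to0$.*

(ii) *For Laplace errors, $R(d,k,\bar h)\to0$ only if $d\bar h^2\log^2(ek/d)\to0$.*

*When the respective condition fails, there are polyhedral cones in balanced one-way layouts, within the given bounds, for which the size has upper limit greater than $\alpha$.*

The proof is in the Appendix. The projection in the example uses only those standardized group means that exceed a multiple of $L^{1/2}$, where $L=\log(ek/d)$. Skewness inflates such means by a relative amount of order $(hL)^{1/2}$. The statistic $S$ is of order $\sqrt d$, with standard deviation at most one under normal errors, so the inflation matters once $dhL$ is of order one.

With $d=k$, the examples have $m$ of order $n^{1/2}$ in case (i) and of order $n^{2/3}$ in case (ii). The sets $\{S\le t\}$ are convex, so the examples also show that under (A2) these two powers of $n$ cannot be improved in Corollary 1.

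## 6. Discussion

The quantity $\Delta$ depends only on the design and the constraints. The leverages come from a linear least-squares fit, and $\delta$ from the simulation that produces the mixing probabilities. It can therefore be reported together with the $p$-value. Among cones with the same span, those with smaller $\delta$ have the better guarantee against non-normal errors. This supports the use of generous numbers of knots with shape constraints.

Theorem 3 concerns the worst cone with given $(\delta,m,h)$, and a particular cone can be more robust. For errors with zero skewness, our necessary and sufficient conditions differ by logarithmic factors. We do not claim that the exponents $1/4$ in Theorem 2 and $1/8$ in Corollary 1 are optimal.

The results do not cover errors with polynomial tails or unknown unequal variances, or unsmoothed isotonic and convex regression without replication, for which $h$ is close to one. The $t$ and $F$ statistics for the linear term are not built from convex functions of the response, and need a different argument.

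## Appendix

### A. Proofs

*Proof of Lemma 2:* Under $H_0$ with normal errors, $B_{01}$ is independent of $SSR_0$. Hence $\mathrm EB_{01}=\delta/\nu$, and Markov's inequality gives $c_\alpha\le\delta/(\alpha\nu)$.

For the lower bound, fix $\alpha'\in(\alpha,1/2)$. The Gaussian Poincaré inequality gives $\operatorname{var}S(g)\le1$, and so $\mathrm E\{S(g)-\sqrt\delta\}^2\le2$. If $\delta\ge16$, then $\mathrm P\{S(g)>\sqrt\delta/2\}\ge1/2$. If $\delta<16$, use $S(g)\ge\theta^\top g$ for a unit vector $\theta\in\Omega$. In both cases $\mathrm P\{S(g)>c\sqrt\delta\}\ge\alpha'$. For large $C$, $\mathrm P(SSR_0>C\nu)<\alpha'-\alpha$. Together these give $c_\alpha\ge c\,\delta/\nu$, and hence $t\ge c\sqrt\delta$.

Under (A1), $SSR_0$ has mean $M=\nu+\|(I-P_{\mathcal V})\mu\|^2$. Its variance is at most $CM$, since the fourth moments are bounded. Therefore

$$\mathrm E(T-t)^2\le c_\alpha\operatorname{var}(SSR_0)/M\le C\delta/\nu. \qquad∎$$

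*Proof of Corollary 1:* Let $\epsilon=(m\eta^2)^{1/8}$, which we can assume is at most $1/2$. Suppose first that $\mathrm P(G\in A)\ge\epsilon$, and let $a=\mathrm E(G\mid G\in A)$. Then $\|a\|\le\epsilon^{-1/2}$.

Given $G\in A$, each one-dimensional projection of $G$ has density at most $1/(\epsilon\sqrt{2\pi})$, so its supremum exceeds its mean by at least $\epsilon$. The closure of $A$ therefore contains the ball of radius $\epsilon$ about $a$. The function

$$N(x)=\inf\{s>0:x-a\in s(A-a)\}$$

is convex and $(1/\epsilon)$-Lipschitz, and $\{N<1\}\subset A\subset\{N\le1\}$.

From $\mathrm P\{N(G)\le1\}\ge\epsilon$ and $\operatorname{var}N(G)\le\epsilon^{-2}$, we get $\mathrm EN(G)\le1+\epsilon^{-3/2}$. Also $N(2G)\le2N(G)+\|a\|/\epsilon$. For $s\ge0$, Theorem 1 thus applies to $F=\epsilon(N-s)_+$ with $\delta=\min(m,C/\epsilon)$, and gives

$$|\mathrm E(N(X)-s)_+-\mathrm E(N(G)-s)_+|\le C\epsilon^{-3/2}\eta .$$

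Taking difference quotients as in the proof of Theorem 2, for $0<w\le1/2$,

$$|\mathrm P(X\in A)-\mathrm P(G\in A)|\le\mathrm P\{|N(G)-1|\le w\}+C\epsilon^{-3/2}\eta/w .$$

The probability on the right is at most the total variation distance between the laws of $(G-a)/(1+w)$ and $(G-a)/(1-w)$. By Pinsker's inequality, this is at most $Cw\sqrt{m/\epsilon}$. The choice $w=\epsilon^{3/2}/\sqrt m$ makes both terms at most $C\epsilon$.

If $A$ is non-empty and $\mathrm P(G\in A)<\epsilon$, some Euclidean neighborhood of $A$ has normal probability exactly $\epsilon$. Applying the first case to this convex set gives $\mathrm P(X\in A)\le C\epsilon$. ∎

*Proof of Theorem 3:* Sufficiency in (i) follows from Theorem 2, because $\delta\log(ek/\delta)$ increases on $(0,k]$ and $\delta/n\le h$.

For necessity, put $\gamma=1$ in case (i) and $\gamma=2$ in case (ii). In case (i) we can assume $\mathrm E\varepsilon_1^3>0$, since the cone can be replaced by its negative. Constants may now depend on the error law and on the sequence. Let $\Phi$ be the standard normal distribution function, and $\bar\Phi=1-\Phi$.

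*Tails of a group mean.* Let $x$ be the sum of $r$ errors divided by $\sqrt r$. We claim that there is a $c>0$ such that, whenever $z\to\infty$ with $z=o(\sqrt r)$, eventually

$$\mathrm P(x>z)\ge\bar\Phi(z)\exp\{cz^2(z/\sqrt r)^\gamma\}. \tag{A.1}$$

In case (i), Cramér's theorem (Petrov (1975), Chapter VIII) states that in this range

$$\frac{\mathrm P(x>z)}{\bar\Phi(z)}=\exp\left[\frac{z^3}{\sqrt r}\left\{\frac{\mathrm E\varepsilon_1^3}6+O\Big(\frac z{\sqrt r}\Big)\right\}\right]\left\{1+O\Big(\frac{1+z}{\sqrt r}\Big)\right\},$$

which implies (A.1).

In case (ii), $\mathrm P(x>z)=\mathrm E\bar\Phi(zV^{-1/2})$, where $V$ is the mean of $r$ standard exponential variables. Let $\theta=z^2/(2r)$ and $s=\{(1+\theta)V\}^{-1/2}$. The Kullback–Leibler divergence of the law of $(1+\theta)V$ from that of $V$ is at most $r\theta^2/2$. A change of measure and Jensen's inequality give

$$\log\mathrm P(x>z)\ge\mathrm E\log\bar\Phi(zs)-r\theta^2/2 .$$

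Now $(\log\bar\Phi)''\ge-1$ and $(\log\bar\Phi)'(z)=-z\{1+o(1)\}$. Also $\mathrm E(s-1)=-\theta/2+O(\theta^2+1/r)$ and $\mathrm E(s-1)^2=O(\theta^2+1/r)$. The right side is therefore at least $\log\bar\Phi(z)+\{1+o(1)\}z^4/(8r)$, which again implies (A.1).

Since $(\log\bar\Phi)'(z)\ge-(z+1)$ for $z\geq 0$, (A.1) yields positive constants $z_0,c_2,c_3$ such that

$$\mathrm P\big[x>z\{1+c_2(z/\sqrt r)^\gamma\}\big]>\bar\Phi(z)\quad\text{for }z_0\le z\le c_3\sqrt r. \tag{A.2}$$

Indeed, take $c_2=c/2$. If no $z_0$ and $c_3$ worked, (A.2) would fail along a sequence with $z\to\infty$ and $z=o(\sqrt r)$, contradicting (A.1).

*The cone.* Write $L=\log(ek/d)$, and pass to a subsequence on which $d(\bar hL)^\gamma$ is bounded away from zero. We can assume that $L\ge L_0$, a large constant to be chosen. If not, replace $d$ by the smaller value $ke^{1-L_0}$, which is eventually at least one and changes $dL^\gamma$ by a bounded factor.

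Let $r=\lceil d^{1/\gamma}L/c_1\rceil$, with the constant $c_1>0$ small enough that $1/r\le\bar h$. Since $\log(ek)=L+\log d\le2\sqrt dL$, we have $r\ge\log(ek)/(2c_1)\to\infty$. Take $k$ groups of $r$ observations, so that $n=kr$. Use the normalized group indicators as an orthonormal basis, and let $x=(x_0,\ldots,x_{k-1})$ be the coordinates of $\varepsilon$. With $\lambda=(d/L)^{1/2}/16$, define in these coordinates

$$\Omega=\Big\{\theta\in\mathbb R^k:\theta_j\ge0\text{ for }j\ge1,\ \sum_{j\ge1}\theta_j\le\lambda\theta_0\Big\}.$$

Then $m=k$ and $h=1/r$. The polar cone is the union, over $\tau\ge0$, of the sets $\{x_0\le-\lambda\tau,\ x_j\le\tau\text{ for }j\ge1\}$. As in calculations for the $\ell_1$ norm (Amelunxen et al. (2014)), this gives

$$S(x)^2=\min_{\tau\ge0}\Big\{(x_0+\lambda\tau)_+^2+\sum_{j\ge1}(x_j-\tau)_+^2\Big\}. \tag{A.3}$$

Taking $\tau=2\sqrt L$ with standard normal coordinates shows that

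$$\delta\le(2^{-1/2}+\sqrt d/8)^2+ke^{-2L}\le d .$$

From here on $g$ is standard normal in $\mathbb R^k$. Let $t=(nc_\alpha)^{1/2}$. By Lemma 2, $t\le(d/\alpha)^{1/2}$, and $T-t\to0$ in probability under both the given and the normal error law. Lemma 1 then gives

$$\mathrm P\{S(g)\le t\}\to1-\alpha. \tag{A.4}$$

*The comparison.* Couple $x$ with $g$ by making each $x_j$ the quantile transform of $g_j$. Then $x_0-g_0\to0$ in probability. Let $z_1=\sqrt L/4$ and $\rho=c_2(z_1/\sqrt r)^\gamma$. For large $L_0$ and small $c_1$, we have $z_1\ge z_0$ and $c/\sqrt d\le\rho\le1$.

Let $\mathcal E$ be the event that $\max_jg_j\le c_3\sqrt r$, and that more than $(t+1)^2$ of $g_1,\ldots,g_{k-1}$ exceed $2z_1+1$. The first requirement has probability tending to one if $c_1$ is small. The count in the second is binomial, and for large $L_0$ its mean is at least

$$2ke^{-L/2}=2(kd/e)^{1/2}=2de^{L/2-1}.$$

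This tends to infinity, and exceeds $2(t+1)^2$ if $L_0$ is large. Thus $\mathrm P(\mathcal E)\to1$. On $\mathcal E$, (A.2) gives

$$x_j\ge(1+\rho)g_j\quad\text{whenever }g_j\ge z_1. \tag{A.5}$$

On $\mathcal E$, if $S(g)\le t$, then the minimizer in (A.3) for $g$ is at least $2z_1$, and so $S(g)\ge g_0+\sqrt d/32$. With (A.4) and $\alpha<1/2$, this shows that eventually $t\ge\sqrt d/32$. Hence $\rho t$ is bounded away from zero.

Let $x'=(g_0,x_1,\ldots,x_{k-1})$, and suppose that $\mathcal E$ occurs and $S(x')\le t+1$. By (A.5), the minimizer $\tau^*$ for $x'$ is also at least $2z_1$. Put $\tau=\tau^*/(1+\rho)\ge z_1$. Then

$$(g_j-\tau)_+\le(x_j-\tau^*)_+/(1+\rho),\qquad j\ge1 .$$

Moreover, $\lambda(\tau^*-\tau)\ge\rho\sqrt d/64\ge c\rho(t+1)$, while $(g_0+\lambda\tau^*)_+\le t+1$. Therefore

$$(g_0+\lambda\tau)_+\le(1-c\rho)(g_0+\lambda\tau^*)_+ .$$

Substituting $\tau$ in (A.3) for $g$ gives $S(g)\le(1-c\rho)S(x')$.

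Both $T-t$ and $S(x)-S(x')$ tend to zero in probability, and $\rho t$ is bounded below. So there is a constant $c_4>0$ such that

$$1-\pi(0)\le\mathrm P\{S(g)\le t-c_4\}+o(1).$$

For a 1-Lipschitz function $S$, the Gaussian isoperimetric inequality (Borell (1975)) gives

$$\Phi^{-1}\big(\mathrm P\{S(g)\le t-c_4\}\big)\le\Phi^{-1}\big(\mathrm P\{S(g)\le t\}\big)-c_4 .$$

Combining this with (A.4), we have along the subsequence

$$\liminf\pi(0)\ge1-\Phi\{\Phi^{-1}(1-\alpha)-c_4\}>\alpha. \qquad∎$$
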